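\documentclass[reprint,nofootinbib,amsmath,amssymb,aps,prl]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\def\<{\langle}
\def\>{\rangle}

\begin{document}
\title{Learning extensively many limit cycles via symmetric Hebbian plasticity\\ in strongly driven random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random network that is driven periodically while a symmetric Hebbian rule acts on its synapses has been seen to keep oscillating after drive and plasticity stop. We prove that this mechanism yields an associative memory of rhythms with extensive capacity. We consider the standard network of $N$ tanh units at any gain $g>0$, chaotic values included. It is trained on sinusoidal inputs with random phases, one trial per input, each trial starting from a fresh random state. We take the plasticity strength, then the drive, then the trial length and the synaptic time $p$ large enough, with $p$ at most a small multiple of $N$. With probability exponentially close to one, the frozen network then has a stable limit cycle for every sufficiently recent input, and recalls it from a partial cue. The number of these cycles can be proportional to $N$, which is the best possible order for couplings of bounded norm and bounded recall time. Replay runs in the direction of the stimulus but much more slowly, at a frequency that we compute to leading order in the inverse drive. In the limit of strong plasticity, robust recall ends at the sharp age $p\ln(\pi^2/4)$.
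\end{abstract}

\maketitle

\paragraph*{\bf Introduction --}
Hebb's rule is a credible model of memory because of three properties of the Hopfield network~\cite{Hop82}. The stored patterns are stable, each can be recalled from a fragment, and their number grows in proportion to the number of neurons. Many memories, however, are rhythms. For these the plain Hebbian rule looks useless. It builds a symmetric matrix, it does not distinguish an activity pattern from its time reverse, and a rate network with symmetric couplings has a Lyapunov function and cannot oscillate~\cite{Hop84}.

Fournier, Spallanzani and Urbani~\cite{FSU} found that a random background changes this picture. They drove a chaotic network with one periodic input, let a symmetric Hebbian rule act, and then halted both. By integrating dynamical mean field theory (DMFT) equations for a polynomial model, and by simulating the tanh model of Sompolinsky, Crisanti and Sommers (SCS)~\cite{SCS}, they observed a limit cycle whose period differs from that of the input. They left open how this phase depends on the parameters, and whether it can support a learning strategy.

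In this work we ask whether the effect is a memory in Hopfield's sense. There are two obstacles. The first is that the synaptic matrix is not given by a formula in the patterns: it is produced by the network's own activity, so each trace depends on the disorder and on all earlier traces. The second is that the force which makes a memory rotate is a weak correlation between its trace and the disorder. The interference of order $N$ other traces could pin it.

We overcome both obstacles for the SCS network at strong plasticity and strong drive. We prove that order $N$ stable limit cycles are learned, each in a single trial. We also determine their frequencies and the age at which they are forgotten. The statements hold for individual samples of large finite size and for infinite recall times.

\paragraph*{\bf Related literature --}
The plastic network studied here is that of Clark and Abbott~\cite{CA}, and the drive is that of Rajan, Abbott and Sompolinsky~\cite{RAS}. Besides~\cite{FSU}, the closest work is by Wakhloo, Clark and Abbott~\cite{WCA}. They found long transient oscillations under ongoing plasticity and traced them to complex outlier eigenvalues. The idea that these arise from correlations between plastic and random couplings is theirs (see also~\cite{Sch}), as is the proposal of a dynamic analogue of the Hopfield network. We know of no published proof that this network learns even one stable limit cycle.

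Dynamic memories are usually obtained by putting the asymmetry into the learning rule~\cite{SK,DCS,SZH,SBB,SCT}. In that setting, Aguilera and De Martino~\cite{ADM} recently obtained extensively many dynamical attractors by mean field theory, with prescribed non-reciprocal Hebbian couplings. Designed asymmetric networks can have far more cycles~\cite{KKMN}, but those do not encode independent random patterns. FORCE learning~\cite{SA} relies on an error signal. Symmetric couplings storing many static continuous attractors were analyzed in~\cite{BT}, and Hebbian forgetting in~\cite{MNT,PAB}. For static patterns, linear capacity was proved by Newman~\cite{New}.

Our proof borrows Gaussian conditioning from~\cite{Bol,BM} and a criterion for periodic orbits from~\cite{HO}. Computing the drift of a ring attractor by projecting on its neutral mode is also a standard idea; see~\cite{Zha} for the drift caused by asymmetric couplings.

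\paragraph*{\bf The model --}
The state $x\in\mathbb R^N$ and the plastic matrix $A$ obey
\begin{equation}\label{model}
\begin{split}
\dot x&=-x+(gJ+A)\phi(x)+h(t),\\
p\,\dot A_{ij}&=-A_{ij}+\frac kN\phi(x_i)\phi(x_j).
\end{split}
\end{equation}
Here $\phi=\tanh$, the $J_{ij}$ are independent $\mathcal N(0,1/N)$ variables, and $A=0$ initially. Functions and products of vectors are taken entrywise. We write $\<u,v\>=N^{-1}\sum_iu_iv_i$, $\|u\|^2=\<u,u\>$ and $(u\otimes v)_{ij}=u_iv_j/N$. For matrices, $\|\cdot\|$ is the operator norm.

\paragraph*{\bf The learning protocol --}
We repeat the stimulation of~\cite{FSU} with a new input each time.

\paragraph*{Stimulation phase --}
There are $P$ trials, each of length $\tau$. Trial $a$ starts from a fresh state $x(0)\sim\mathcal N(0,\mathrm{Id})$ and has the input
\begin{equation}
h_i(t)=I\cos(\omega_at+\theta_i^a).
\end{equation}
The phases $\theta^a_i$ are independent and uniform, and the $\omega_a$ are given numbers in a band $[\omega_-,\omega_+]$. Plasticity is always on, and $A$ is carried from one trial to the next.

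\paragraph*{Memorization phase --}
After trial $P$ we set $h=0$ and freeze $A$. Rhythm $a$ then has age $t_a=(P-a)\tau$, and its trace has strength
\begin{equation}
\lambda_a=\kappa\,e^{-t_a/p},\qquad \kappa=k(1-e^{-\tau/p}).
\end{equation}
We use $\kappa$ as a parameter in place of $k$.

The frozen network is probed through its initial condition. A \emph{full cue} for rhythm $a$ is any $x$ with $\|x-\rho\sin(\theta^a+\psi)\|\le\delta\rho$ for some angle $\psi$ and some $\rho\ge\kappa$. A \emph{partial cue} is $x=\kappa\chi^a\sin(\theta^a+\psi)$. The mask $\chi^a$ is drawn independently of everything else, with independent entries equal to $1$ with probability $\eps$ and $0$ otherwise.

\paragraph*{\bf Dynamical order parameters --}
Let $\sigma(u)=\operatorname{sign}\sin u$. The overlap with rhythm $a$ and the phase along it are
\begin{equation}
\begin{split}
q_a(x,\psi)&=\<\phi(x),\sigma(\theta^a+\psi)\>,\\
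\Psi_a(x)&=\arg\big(\<x,\sin\theta^a\>+i\<x,\cos\theta^a\>\big).
\end{split}
\end{equation}
During recall, a neuron at phase $\theta$ receives a mean field $f(\theta)$ and a Gaussian field of variance $\Delta$. These solve
\begin{equation}\label{profile}
\begin{split}
-f''&=\frac{4\lambda}{\pi^2}\,m,\qquad m=\E\,\phi(f+\sqrt\Delta Z),\\
\Delta&=g^2\,\overline{\E\,\phi(f+\sqrt\Delta Z)^2},
\end{split}
\end{equation}
with $f(-\theta)=f(\theta+\pi)=-f(\theta)$. Here $Z$ is a standard Gaussian and the bar is the average over the circle. For large $\lambda$ there is exactly one solution with $f\ge\frac\lambda4\sin$ on $[0,\pi]$ (Lemma~\ref{ring}). With $m_n$, $n\in\mathbb Z$, the Fourier coefficients of $m$, define
\begin{equation}\label{Omega}
\Omega(\lambda,\omega)=\frac{\pi g^2\sqrt{1+\omega^2}}{2\lambda I\;\overline{m^2}}\sum_n\frac{n^2\omega\,|m_n|^2}{1+n^2\omega^2}>0 .
\end{equation}

\paragraph*{\bf The limit cycle phase --}
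Set $\ell_*=\ln(\pi^2/4)\simeq0.903$. Our main result is the following. All proofs are in the end matter (EM).

\begin{theorem}\label{main}
Let $g>0$ and $0<\eps\le1/10$. There is $\kappa_0(g,\eps)$ with the following property. Fix $\kappa\ge\kappa_0$ and $0<\omega_-\le\omega_+$. Take, in this order, $\delta>0$ small enough, $I$ large enough, $\tau_0$ large enough, and any $\tau\ge\tau_0$. Then there are $\alpha,c>0$ such that, for all large $N$, all $p\in[\tau_0,\alpha N]$, all $P\le e^{cN}$ and all frequencies in the band, the following hold together with probability at least $1-e^{-cN}$.

(a) \emph{Storage.} For every $a$ with $t_a\le(\ell_*-\eps)p$, the frozen network has an exponentially stable limit cycle $\Gamma_a$ on which $\max_\psi q_a\ge1-\eps$. These cycles are distinct.

(b) \emph{Frequency.} Over one minimal period $T_a^*$ of $\Gamma_a$, the phase $\Psi_a$ increases by $2\pi$, and
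\[
\big|2\pi/T^*_a-\Omega(\lambda_a,\omega_a)\big|\le\eps\,\Omega(\lambda_a,\omega_a).
\]

(c) \emph{Recall.} Every full or partial cue for such an $a$ converges to $\Gamma_a$. A partial cue of angle $\psi$ gives $q_a(x(T_1),\psi)\ge1-\eps$ at a time $T_1$ independent of $N$ and $a$. The state left by the last trial converges to $\Gamma_P$.

(d) \emph{Forgetting.} For every $a$ with $t_a\ge(\ell_*+\eps)p$, the full cue $\kappa(\sin\theta^a+\delta\sin\theta^P)$ converges to $\Gamma_P$.
\end{theorem}

For $P=1$ this is the protocol of~\cite{FSU} with drive and plasticity halted together. The theorem thus proves that the SCS model has a limit cycle phase at parameters independent of $N$. For $p=\alpha N$ and enough trials, it gives at least $(\ell_*-\eps)\alpha N/\tau$ coexisting cycles. In that case $k/p$ is of order one, so a trial changes each synapse by $O(1/N)$, as in the Hopfield model. The memory keeps working after exponentially many trials.

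\paragraph*{\bf The learned frequency --}
A strong drive makes each neuron follow a square wave. Define
\[
R=\frac I{\sqrt{1+\omega^2}},\qquad \sigma_\omega(u)=\int_0^\infty e^{-s}\sigma(u-\omega s)\,ds .
\]
The random input advances the switching phase of neuron $i$ by $\zeta_i/R$, where
\begin{equation}\label{zeta}
\zeta_i=g\sum_jJ_{ij}\,\sigma_\omega(\theta_j-\theta_i).
\end{equation}
The Hebbian rule stores a symmetric ring attractor, but in the shifted phases $\theta+\zeta/R$ (Lemma~\ref{trial}). Intuitively, $J_{ij}$ tends to be positive when $j$ precedes $i$ in this learned order. The direction of time is therefore held in the correlation between $A$ and $J$, and the disorder is what turns the ring.

Equation~\eqref{Omega} has two simple limits. For $\lambda\to\infty$ at fixed $\omega$ we have $m\to\sigma$, and
\begin{equation}
\Omega\sim\frac{g^2\sqrt{1+\omega^2}}{\lambda I}\tanh\frac\pi{2\omega}.
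\end{equation}
Older memories then replay faster. If instead $\omega\to0$ first and $\lambda\to\infty$ afterwards, the limit $f(u/\lambda)\to2u/\pi$ gives
\begin{equation}
\frac\Omega\omega\sim\frac{g^2}{\pi I}\int_{\mathbb R}\big(\E\,\phi'(u+gZ)\big)^2du .
\end{equation}
This factor depends on neither frequency nor age. Slow rhythms are therefore replayed with their frequency ratios preserved.

\paragraph*{\bf The role of age --}
The value of $\ell_*$ has a simple origin. While rhythm $a$ is recalled, only neurons near a switch can respond, and the mean of $\phi'$ is close to $1/\lambda_a$. The newest trace has top eigenvalue close to $4\kappa/\pi^2$. A perturbation along that trace has loop gain $4\kappa/(\pi^2\lambda_a)$, which crosses one at $t_a=\ell_*p$. The theorem shows that no other mode becomes unstable earlier, and that past this age the instability carries the network all the way to the newest rhythm.

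\paragraph*{\bf The order of the capacity --}
The matrix learned in Theorem~\ref{main} has norm bounded independently of $N$. Among such matrices, no learning rule achieves recall in bounded time for more than order $N$ rhythms.

\begin{proposition}\label{upper}
Fix $K,T_1,\kappa>0$ and $\eps\le1/10$. There is $C$ such that the following holds with probability tending to one for $n\ge CN$ independent pairs $(\theta^a,\chi^a)$. There is no matrix $W$ with $\|W\|\le K$ for which $\dot x=-x+W\phi(x)$ takes each cue $\kappa\chi^a\sin\theta^a$, $a\le n$, to $q_a(x(T_1),0)\ge3/4$.
\end{proposition}

\paragraph*{\bf Discussion --}
In the regime of Theorem~\ref{main}, a local, unsupervised and symmetric rule gives rhythms all three properties of a Hopfield memory. The regime is asymptotic. We have not estimated $\alpha$, and we do not claim to cover the moderate parameter values simulated in~\cite{FSU}, or the polynomial model used there. Redrawing the state between trials is used in the proof, where it gives each trace a sign symmetry.

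The main limitation is speed, since $\Omega$ is of order $1/I$. Replay at the speed of the stimulus would require a weaker drive and a non-perturbative analysis of training. Whether the capacity stays extensive there remains open.

\widetext

\section*{End Matter}

We first solve the mean field problem for one or two rhythms. We then control the matrix that training really produces. Finally we combine the two to obtain exact periodic orbits at finite $N$.

Constants $C_0$ depend only on $g$ and $\eps$. Constants $C$ may also depend on $\kappa$ and $\omega_\pm$. We enlarge $\kappa_0$ finitely many times. A bound holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-c'N}$ once the parameters are chosen in this order: $I$ large; $\tau_0$ and the rank in Lemma~\ref{transfer} large; $\alpha$ and $c$ small, given $\tau$; $N$ large. The exponent $c'>0$ will not depend on $c$, $p$, $P$, the trial or the frequencies. For small $c$ we may therefore take union bounds over trials. A quantity is $o(1)$ if it is below any given tolerance w.o.p., and $o(1/I)$ if $I$ times it is $o(1)$. We use Gaussian concentration, the Hoeffding and Bernstein inequalities, and net bounds in their standard forms~\cite{Ver}.

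\section{Dynamical mean field theory}

\paragraph*{The mean field space --}
Let $\theta$ be a uniform phase, $\chi$ an auxiliary variable, and $Z_1,Z_2,\dots$ standard Gaussians, all independent. The variable $\chi$ is a Bernoulli mask, except in the treatment of forgetting, where it is a second uniform phase $\tilde\theta$. Let $\cH$ be the $L^2$ space of these variables, and $\cG$ the closed linear span of the $Z_j$.

Choose an orthonormal basis $\mathsf e_j$ of $\cH$ made of bounded continuous functions, such that $\mathsf e_j$ depends only on $\theta,\chi,Z_1,\dots,Z_{j-1}$. To do so, list finite products of one-variable basis functions, and insert an unused function of $\theta$ whenever the next product is not yet allowed. Then $\cJ\mathsf e_j=Z_j$ defines an isometry $\cJ:\cH\to\cG$, which plays the role of $J$.

\begin{lemma}\label{transfer}
Fix a compact set $\mathcal C\subset\cH$, a tolerance, and finitely many continuous functions $F(\theta,\chi,u,v)$ of at most linear growth. There is a linear map $\iota:\cH\to\mathbb R^N$, of rank bounded independently of $N$ and determined by $J$ and $(\theta_i,\chi_i)_{i\le N}$, such that w.o.p.\ $\|\iota\|\le2$ and
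\[
|\<\iota u,\iota v\>-\<u,v\>|,\qquad\|J\iota u-\iota\cJ u\|,\qquad\|F(\theta,\chi,\iota u,\iota v)-\iota F(\theta,\chi,u,v)\|
\]
are below the tolerance for all $u,v\in\mathcal C$.
\end{lemma}

\begin{proof}
Recursively, let $\mathsf e_j^N$ be $\mathsf e_j$ evaluated entrywise at $(\theta,\chi,Z^N_1,\dots,Z^N_{j-1})$, and let $Z_j^N=J\mathsf e_j^N$. We claim that the empirical law of $(\theta,\chi,Z_1^N,\dots,Z_j^N)$ converges to the product law, weakly and with second moments, with exponentially small failure probability. Given the previous steps, $J$ is a fresh Gaussian matrix on the orthogonal complement of $\mathsf e_1^N,\dots,\mathsf e_{j-1}^N$. By induction, $\mathsf e_1^N,\dots,\mathsf e^N_j$ are asymptotically orthonormal. Since $\|J\|\le3$ w.o.p., $Z_j^N$ is close in norm to a fresh standard Gaussian vector. The Hoeffding and Bernstein inequalities complete the induction.

Put $\iota u=\sum_{j\le n}\<u,\mathsf e_j\>\mathsf e_j^N$, and let $\Pi_n$ project on the first $n$ basis vectors. As $N\to\infty$, the three quantities converge, uniformly on $\mathcal C$, to $|\<\Pi_nu,\Pi_nv\>-\<u,v\>|$, $\|\cJ\Pi_nu-\Pi_n\cJ u\|$ and $\|F(\Pi_nu,\Pi_nv)-\Pi_nF(u,v)\|$. These vanish uniformly on $\mathcal C$ as $n\to\infty$, because $\cJ$ and $F$ act continuously on $\cH$.
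\end{proof}

Let $\Lambda(u)=\overline{\sigma(u+\cdot)\sigma(\cdot)}$, so that $\Lambda(u)=1-2|u|/\pi$ on $[-\pi,\pi]$. Its Fourier coefficients are $\Lambda_n=4/(\pi n)^2$ for odd $n$, and zero otherwise. For a vector $\vartheta$, let $\Lambda[\vartheta]_{ij}=\Lambda(\vartheta_i-\vartheta_j)/N$. The counterparts in $\cH$ of this matrix and of Eq.~\eqref{zeta} are
\[
\Lambda[\vartheta]u=\sum_n\Lambda_ne^{in\vartheta}\,\E[e^{-in\vartheta}u],\qquad
\zeta=g\sum_n(\sigma_\omega)_n\,e^{-in\theta}\cJ e^{in\theta}.
\]
The same formulas hold at finite $N$, with $J$ and empirical averages. Both series converge absolutely, so Lemma~\ref{transfer} also transfers $\zeta$, $\Lambda[\theta]$ and $\Lambda[\theta+\zeta/R]$, to any precision.

Call a function \emph{admissible} if it is odd, changes sign under a shift by $\pi$, and is nonnegative on $[0,\pi]$. Inequalities between such functions are meant on $[0,\pi]$. Convolutions use the normalized measure on the circle. For admissible $m$ we have $-(\Lambda*m)''=4m/\pi^2$, so convolution with $\Lambda$ preserves admissibility and order. Also
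\begin{equation}\label{facts}
\Lambda*\sin=\tfrac4{\pi^2}\sin,\qquad \Lambda*\sigma=\tfrac2{\pi^2}\theta(\pi-\theta)\ge\tfrac12\sin,\qquad |(\Lambda*m)'|\le\tfrac2\pi\overline{|m|},\qquad|\Lambda*m|\le\overline{|m|}\,|\sin| .
\end{equation}
The third bound holds for every $m$. It implies the fourth whenever $(\Lambda*m)(0)=0$.

\paragraph*{The ring --}
Let $\lambda\in[\kappa/3,\kappa]$ and $W_0=g\cJ+\lambda\Lambda[\theta]$. For $u=u_1(\theta)+u_2$ with $u_2\in\cG$, put $|u|_*=\lambda^{-1}\sup|u_1/\sin|+\|u_2\|$. Let $\cK$ be the convex set of all $x=f(\theta)+\eta$ with $|x|_*<\infty$, $f$ admissible, $f\ge\frac{\eps\lambda}{10}\sin$, $\eta\in\cG$ and $\|\eta\|\le g$. It is complete for $|\cdot|_*$.

\begin{lemma}\label{ring}
The map $W_0\phi$ sends $\cK$ to itself and is $\frac12$-Lipschitz for $|\cdot|_*$. Its fixed point is $z_0=f(\theta)+\eta_0$, where $(f,\|\eta_0\|^2)$ is the unique solution of Eq.~\eqref{profile} with $f\ge\frac\lambda4\sin$. The flow $\dot x=-x+W_0\phi(x)$ preserves $\cK$ and contracts it to $z_0$ at rate $\frac12$. Replacing $\theta$ by $\theta+\psi$ gives a smooth closed curve of fixed points $z_\psi=f(\theta+\psi)+\eta_\psi$, and
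\begin{equation}\label{gain}
\|\phi(z_\psi)-\sigma(\theta+\psi)\|\le C_0\lambda^{-1/2},\qquad \lim_{\lambda\to\infty}\lambda\,\E\,\phi'(z_\psi)=1 .
\end{equation}
\end{lemma}

\begin{proof}
For $x\in\cK$, both $\phi'(x)$ and $|\phi(x)-\sigma(\theta)|$ are at most $4e^{2|\eta|}e^{-\eps\lambda|\sin\theta|/5}$. Elements of $\cG$ are Gaussian and independent of $\theta$. Integrating gives
\begin{equation}\label{key}
\|\phi(x)-\sigma(\theta)\|\le C_0\lambda^{-1/2},\qquad\|\phi'(x)u\|\le C_0\lambda^{-1/2}|u|_* .
\end{equation}
Now $W_0\phi(x)=\lambda\Lambda*m+g\cJ\phi(x)$ with $m=\E[\phi(x)|\theta]$. By Eq.~\eqref{facts} and the first bound, $\Lambda*m\ge\frac14\sin$ for large $\lambda$. By Eq.~\eqref{facts}, $|W_0\phi(x)-W_0\phi(\tilde x)|_*\le(1+g)\|\phi(x)-\phi(\tilde x)\|$. By the second bound this is at most $\frac12|x-\tilde x|_*$. The claim on the flow follows from $x_t=e^{-t}x_0+\int_0^te^{s-t}W_0\phi(x_s)ds$.

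The fixed point solves Eq.~\eqref{profile}. Conversely, given a solution with $f\ge\frac\lambda4\sin$, the map $\eta\mapsto g\cJ\phi(f+\eta)$ contracts the sphere $\|\eta\|^2=\Delta$ of $\cG$ into itself. This produces a fixed point in $\cK$. Hence $f$ is unique, and in particular it is the same for all $\psi$. It is smooth by Eq.~\eqref{profile}. All finite moments of elements of $\cG$ are controlled by their norms, so $(\psi,\eta)\mapsto g\cJ\phi(f(\theta+\psi)+\eta)$ is smooth on $\mathbb R\times\cG$. By the implicit function theorem $\eta_\psi$ is smooth. The curve and its derivatives depend continuously on $\lambda$.

Finally, $f'/\lambda\to(\Lambda*\sigma)'$ uniformly and $\Delta\to g^2$, so $f(u/\lambda)\to2u/\pi$. Dominated convergence gives $\lambda\E\phi'(z_0)\to\pi^{-1}\int\E\phi'(2u/\pi+gZ)\,du=1$.
\end{proof}

\paragraph*{The rotation --}
The phase shift $\zeta/R$ sets this ring in motion.

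\begin{lemma}\label{rot}
There is a closed curve $y_\psi\in\cH$, independent of $I$ and bounded by $C$ together with its first two derivatives, such that $x_\psi=z_\psi+y_\psi/R$ satisfies
\[
-x_\psi+\big(g\cJ+\lambda\Lambda[\theta+\zeta/R]\big)\phi(x_\psi)=\Omega(\lambda,\omega)\,\partial_\psi x_\psi+o(1/I),
\]
uniformly in $\psi,\lambda,\omega$. It depends continuously on $\lambda$ and $\omega$.
\end{lemma}

\begin{proof}
We write the calculation at $\psi=0$; in general replace $\theta$ by $\theta+\psi$, which leaves $\zeta$ unchanged. Put $z=z_0$, $z'=\partial_\psi z_\psi|_0$, $D=\phi'(z)$ and $\bar\phi(u)=\E\phi(u+\eta_0)$, so that $m=\bar\phi(f)$ and $f=\lambda\Lambda*m$.

By dominated convergence, $R(\Lambda[\theta+\zeta/R]-\Lambda[\theta])$ tends in Hilbert--Schmidt norm to the operator $\Lambda^{(1)}u=\zeta\,\Lambda'*\E[u|\theta]-\Lambda'*\E[\zeta u|\theta]$. Likewise $R(\phi(z+y/R)-\phi(z))\to Dy$. Both limits are uniform on compact sets. It thus suffices to solve
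\[
(1-W_0D)y=\lambda\Lambda^{(1)}\phi(z)-R\Omega\,z' .
\]
Let $\gamma(\theta)=\E[\zeta\eta_0|\theta]$. Gaussian integration by parts gives $\E[\zeta\phi(z)|\theta]=\gamma\bar\phi'(f)$ and $\E[\zeta D|\theta]=\gamma\bar\phi''(f)$. With $y=\zeta f'+u$, the equation becomes
\begin{equation}\label{lin}
(1-W_0D)u=g\cJ(D\zeta f')-\lambda\Lambda*\big(\gamma'\bar\phi'(f)\big)-R\Omega\,z',
\end{equation}
which is an equation in $V=L^2(\theta)\oplus\cG$.

On $V$, the operator $1-g\cJ D$ is triangular, and it is invertible because $\|g\cJ D\|\le\frac12$ on $\cG$ by Eq.~\eqref{key}. Since $\Lambda[\theta]$ is compact, $1-W_0D$ is Fredholm of index zero. Its kernel contains $z'$. If $u$ is in the kernel, subtract a multiple of $z'$ so that $u_1(0)=0$, which is possible as $f'(0)>0$. Equations~\eqref{facts} and~\eqref{key} then give $|u|_*\le\frac12|u|_*<\infty$. So the kernel is $\mathbb Rz'$. For every $u\in V$,
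\[
\<m',W_0Du\>=\overline{f'\big(u_1\bar\phi'(f)+\<u_2,\eta_0\>\bar\phi''(f)\big)}=\<m',u\>,
\]
because $f'\bar\phi''(f)$ is a derivative. The range is therefore the orthogonal complement of $m'$. Hence Eq.~\eqref{lin} is solvable exactly when
\[
R\Omega\;\overline{f'm'}=-\overline{\gamma'm'} .
\]
Since $\cJ$ is an isometry, $\gamma(\vartheta)=g^2\,\overline{\sigma_\omega(\cdot-\vartheta)\,m}$. Using $\sigma'=2\delta_0-2\delta_\pi$ we get $\gamma'(\vartheta)=-\frac{2g^2}\pi\int_0^\infty e^{-s}m(\vartheta+\omega s)ds$. Therefore
\[
-\overline{\gamma'm'}=\frac{2g^2}\pi\sum_n\frac{n^2\omega|m_n|^2}{1+n^2\omega^2},\qquad\overline{f'm'}=\frac{4\lambda}{\pi^2}\overline{m^2},
\]
and the solvability condition is Eq.~\eqref{Omega}. The solution orthogonal to $m'$ is obtained by inverting $1-W_0D+z'\<m',\cdot\>$ on $V$. This operator and the right side of Eq.~\eqref{lin} are smooth in $\psi$, with derivatives continuous in $(\lambda,\omega)$. This gives the stated regularity.
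\end{proof}

\paragraph*{Completion and competition --}

\begin{lemma}\label{cues}
(i) The solution of $\dot x=-x+W_0\phi(x)$ started at $\kappa\chi\sin(\theta+\psi)$ converges to $z_\psi$.

(ii) Let instead $0\le\lambda\le4\pi^{-2}e^{-\eps}\kappa$ and $\delta>0$. The solutions of $\dot x=-x+(g\cJ+\lambda\Lambda[\theta]+\kappa\Lambda[\tilde\theta])\phi(x)$ started at $\kappa(\sin\theta+\delta\sin\tilde\theta)$ and at $\kappa\sin\tilde\theta$ have the same limit.

In both cases the convergence is uniform in $\lambda$ and $\psi$.
\end{lemma}

\begin{proof}
Below, $\eta_t\in\cG$ has norm at most $g$, and $\bar\phi(u)=\E\phi(u+\eta_t)$. The stated forms of the solutions follow by Picard iteration of the integral equation.

(i) Take $\psi=0$. Then $x_t=e^{-t}x_0+f_t(\theta)+\eta_t$ with $f_t$ admissible. For $t\le1$ we have $\E[\phi(x_t)|\theta]\ge\eps\bar\phi(\kappa\sin\theta/e)$. For large $\kappa$, the convolution of this function with $\Lambda$ is at least $\frac\eps4\sin$. Hence $f_1+\eta_1\in\cK$. Afterwards $f_t+\eta_t$ stays in $\cK$, since the term $e^{-t}x_0$ only increases $\E[\phi(x_t)|\theta]$ on $[0,\pi]$. It follows the contracting flow of Lemma~\ref{ring} up to an error $O(e^{-t})$ in $|\cdot|_*$, so it converges to $z_0$.

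(ii) Now $x_t=f_t(\theta)+\tilde f_t(\tilde\theta)+\eta_t$ with $f_t,\tilde f_t$ admissible. For a symmetric random variable $S$ and $u\ge0$, we have $\E\bar\phi(u+S)=\frac12\E\int_{-u}^u\bar\phi'(|S|+s)ds$. This decreases when $|S|$ increases, because $\bar\phi'$ is even and unimodal. If $|S|$ is uniform on $[0,L]$, it equals $(2L)^{-1}\int_{L-u}^{L+u}\bar\phi$. That value is at most $u/L$, and it is at least $\bar\phi(L/2)u/L$ when $u\le L/2$.

Take $L=4\pi^{-2}e^{-\eps/2}\kappa>\lambda$. The variable $U(\theta)=\frac2\pi\operatorname{dist}(\theta,\pi\mathbb Z)$ is uniform on $[0,1]$ and is at most $|\sin\theta|$. By Eq.~\eqref{facts}, $|f_t|\le(\frac\pi2\kappa e^{-t}+\lambda)U\le LU$ after a bounded time. From then on, for large $\kappa$, the quantity $b=\inf\tilde f_t/\sin$ satisfies, in integrated form,
\[
\dot b\ge-b+\frac{4\kappa\,\bar\phi(L/2)}{\pi^2L}\min(b,L/2)\ge-b+e^{\eps/4}\min(b,L/2).
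\]
Also $b\ge\kappa\delta e^{-t}$. So after a further bounded time, $b\ge L/2$ forever. Then $|\tilde f_t|\ge\frac L2U(\tilde\theta)$, and $b^+=\sup f_t/\sin$ satisfies
\[
\dot b^+\le-b^++\frac{4\lambda}{\pi^2}\,\frac2L\,b^+\le-(1-8/\pi^2)\,b^+ .
\]
Thus $f_t\to0$ exponentially. The remainder $\tilde f_t+\eta_t$ lies in the set $\cK$ of the phase $\tilde\theta$ and strength $\kappa$, and follows its contracting flow up to an exponentially small error. The solution started at $\kappa\sin\tilde\theta$ has $f_t=0$ and follows that flow exactly.
\end{proof}

\section{The learned matrix}

Let $\phi^b(t)$ be the vector of rates in trial $b$. Then
\[
A=\sum_b\lambda_bQ_b,\qquad Q_b=\int\phi^b(t)\otimes\phi^b(t)\,\nu(dt),
\]
where $\nu$ is the probability measure on $[0,\tau]$ with density proportional to $e^{t/p}$. This density is monotone and at most $2/\tau_0$. Put $K=3g+28\kappa+1$ and $t_0=\ln(I+2)$. In a given trial write
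\[
x(t)=R\sin(\theta+\varphi)+w(t),\qquad\varphi=\omega t+\pi/2-\arctan\omega,
\]
so that $\dot w+w=(gJ+A(t))\phi(x)$. Suppose $\|J\|\le3$, $\|x(0)\|\le2$, and $\|A\|\le27\kappa$ at the start of the trial. Since the empirical law of $\theta$ is nearly uniform, we get
\begin{equation}\label{entrain}
\|w(t)\|\le K,\qquad\|\phi(x(t))-\sigma(\theta+\varphi)\|=o(1)\qquad(t\ge t_0).
\end{equation}
For a diagonal matrix $E$, let $\<E\>$ be the mean of its diagonal.

\begin{lemma}\label{cross}
Select at most two trials, and let $B$ be $A$ without their terms. Call an object \emph{known} if it is determined by $J$ and the phases and masks of the selected trials. The following hold w.o.p.

(i) $\|J\|\le3$, and $\|A\|\le27\kappa$ at the end of every trial.

(ii) For a known vector with $\|u\|\le1$, $\|Bu\|$ is below any prescribed tolerance. The tolerance may depend on all parameters chosen before $\alpha$.

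(iii) For a known diagonal $0\le E\le1$, $\|E^{1/2}BE^{1/2}\|\le4\pi^{-2}\kappa\<E\>+o(1)$.

(iv) For each $\eps'>0$ there is $s>0$, depending only on $\eps'$, such that $\|E^{1/2}JE^{1/2}\|\le\eps'$ and $\|E^{1/2}AE^{1/2}\|\le\eps'\kappa$ simultaneously for all diagonal $0\le E\le2$ with $\<E\>\le s$.
\end{lemma}

\begin{proof}
Condition on $J$, with $\|J\|\le3$. If $\|A\|>27\kappa$ at the end of some trial, replace all later $\phi^b$ by zero. The bound below for this stopped sequence shows that w.o.p.\ the stopping never occurs.

Given the past, Gronwall's inequality shows that $\phi^b(t)$ is a Lipschitz function of $(\theta^b,x(0))$. The constant depends only on $g,\kappa,I,\tau$. The vector $\phi^b(t)$ changes sign under $(\theta^b,x(0))\mapsto(\theta^b+\pi,-x(0))$, so it is conditionally centered. A uniform phase is a Lipschitz function of a Gaussian. Gaussian concentration therefore gives, for $y_b=\phi^b(t)$ and all $u$,
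\begin{equation}\label{subg}
\E\big[e^{N\<u,y_b\>}\,\big|\,\text{past}\big]\le e^{NL_0^2\|u\|^2/2},
\end{equation}
with $L_0$ independent of $N$, $p$ and $\alpha$. The same holds for $y_b=\phi^b(t)-\hat\sigma(\theta^b+\varphi)$, where $\hat\sigma$ is a fixed Fej\'er sum of $\sigma$.

(i) Let $M=\lceil p/\tau\rceil\le\alpha N$. Consider at most $M$ consecutive trials, coefficients with $\sum c_b^2=1$, and the partial sums $S_j=\sum_{b\le j}c_by_b$. Then
\[
\|S_j\|^2=\sum_{b\le j}c_b^2\|y_b\|^2+2\sum_{b\le j}c_b\<y_b,S_{b-1}\>.
\]
Fix $\beta>0$ and stop when $\|S_j\|$ first exceeds $2\beta$. If this happens while all $\|y_b\|\le\beta$, the last sum has reached $3\beta^2/2$. By Eq.~\eqref{subg}, the stopped sum is subgaussian with variance parameter $4\beta^2L_0^2/N$. The event thus has probability at most $e^{-N\beta^2/4L_0^2}$. A $\frac12$-net of coefficient vectors has at most $5^M$ points. So w.o.p., $\max\|y_b\|\le\beta$ implies $\|\sum y_b\otimes y_b\|\le16\beta^2$ for every such block. We apply this on a time grid of mesh $1/N$, between whose points $y_b$ moves by $O(1/N)$. The weights $\lambda_b$ drop by a factor at least $e$ from each block to the preceding one. Hence
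\begin{equation}\label{gram}
\max_b\|y_b(t)\|\le\beta\ \text{ on a time interval}\quad\Longrightarrow\quad\Big\|\sum_b\lambda_b\,y_b(t)\otimes y_b(t)\Big\|\le27\kappa\beta^2\ \text{ on it}.
\end{equation}
Taking $y_b=\phi^b(t)$ and $\beta=1$, for each possible last trial, proves (i).

(ii) For unselected $b$, Eq.~\eqref{subg} remains true given the known data. It implies $\E[\exp(N\<u,\phi^b(t)\>^2/4L_0^2)|\text{past}]\le\sqrt2$. Jensen's inequality and $\sum_b\lambda_b\le2M\kappa$ give $\E\exp(N\<u,Bu\>/4L_0^2\kappa)\le2^{M}\le2^{\alpha N}$. Conclude by Markov's inequality and $\|Bu\|^2\le\|B\|\<u,Bu\>$.

(iii) Fix a small $\eps_1$, and choose $\hat\sigma$ within $\eps_1$ of $\sigma$ in $L^2$. By Eq.~\eqref{entrain}, $y_b=\phi^b-\hat\sigma$ has norm at most $2\eps_1$ for $t\ge t_0$. We use
\[
\phi^b\otimes\phi^b\preceq(1+\eps_1)\,\hat\sigma\otimes\hat\sigma+(1+1/\eps_1)\,y_b\otimes y_b .
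\]
By Eq.~\eqref{gram}, the last terms contribute $O(\kappa\eps_1)$ to $B$. So do the times $t<t_0$, and the trials older than $p\ln(1/\eps_1)$. Under $\nu$, the phase $\varphi$ has density at most $1+C/\tau_0$ relative to the uniform law. Therefore
\[
B/\kappa\preceq(1+2\eps_1)\,\Xi+O(\eps_1),\qquad\Xi_{ij}=\xi_i\cdot\xi_j/N,\qquad\xi_i=\big(\hat\sigma(\theta_i^b+\cdot)\big)_b\in\textstyle\bigoplus_bL^2,
\]
where $b$ runs over the remaining unselected trials and the implied constant is absolute.

The $\xi_i$ are i.i.d., independent of the known data, and lie in a space of dimension $d\le C(\eps_1)\alpha N$. Their covariance has norm at most $\max_n|\sigma_n|^2=4/\pi^2$. Their components for different $b$ are independent, symmetric and of norm at most one, so the $\xi_i$ are $1$-subgaussian. Bernstein's inequality and a net give
\[
\|E^{1/2}\Xi E^{1/2}\|=\Big\|\frac1N\sum_iE_i\,\xi_i\xi_i^{\mathsf T}\Big\|\le\frac4{\pi^2}\<E\>+\eps_1,
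\]
except with probability $2\cdot9^de^{-c_1\eps_1^2N}$, with $c_1$ absolute. This proves (iii).

(iv) Select no trial. For small $s$, the last estimate survives a union bound over the coordinate projections $\Pi_S$ with $|S|\le\sqrt sN$. So does the Gaussian bound $\mathbb P(\|\Pi_SJ\Pi_S\|>2\sqrt{|S|/N}+\eps_1)\le e^{-N\eps_1^2/2}$. If $\<E\>\le s$, then $E\le\sqrt s$ outside such a set $S$. Together with (i), this proves (iv).
\end{proof}

The rotation has size $1/I$, so each trace must be known to better precision than that.

\begin{lemma}\label{trial}
For every trial, $\|Q_a-\Lambda[\theta^a+\zeta/R]\|=o(1/I)$, with $\zeta$ given by Eq.~\eqref{zeta}. In particular $\|Q_a-\Lambda[\theta^a]\|=o(1)$.
\end{lemma}

\begin{proof}
We drop the index $a$. During the trial, $A(t)$ is $e^{-t/p}$ times the matrix left by earlier trials, plus a Hebbian integral of total weight $\kappa(t)=k(1-e^{-t/p})\le\kappa$. The first part maps $\sigma(\theta+\varphi)$ to $o(1)$, uniformly in $\varphi$. This follows from the proof of Lemma~\ref{cross}(ii), applied on a finite grid of phases. The second part is $\kappa(t)\Lambda[\theta]+o(1)$, by Eq.~\eqref{entrain} and because its weight function is monotone and at most $2\kappa/\tau_0$. Thus, for $t\ge t_0$,
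\[
\dot w+w=gJ\sigma(\theta+\varphi)+\kappa(t)(\Lambda*\sigma)(\theta+\varphi)+o(1).
\]
Fix one period of the drive starting at $t_1\ge2t_0$, and use $\varphi$ as time on it. Integration gives
\begin{equation}\label{w}
w=Y(\varphi)+\kappa(t_1)(\Lambda*\sigma_\omega)(\theta+\varphi)+\mathcal E(\varphi),\qquad Y(\varphi)=gJ\sigma_\omega(\theta+\varphi),\qquad\|\mathcal E\|+\|\mathcal E'\|=o(1).
\end{equation}
Note that $\zeta_i=Y_i(-\theta_i)$. Let $\beta_i=1+\|Y_i\|_{H^1}+\|\mathcal E_i\|_{H^1}$, with Sobolev norms over the period. Then $|\zeta_i|$, $\sup|w_i|$ and the $\frac12$-H\"older constant of $w_i$ are at most $C\beta_i$. Given $\theta$, the $Y_i$ are i.i.d.\ Gaussian with $\E\|Y_i\|_{H^1}^2\le C$. So for each fixed $\beta\ge2$,
\begin{equation}\label{ui}
N^{-1}\textstyle\sum_i(\beta_i-\beta)_+^2\le C/\beta+o(1).
\end{equation}

Put $d_i(\varphi)=\phi(x_i)-\sigma(\theta_i+\varphi)$. It obeys $|d_i|\le2\exp[-2(R|\sin(\theta_i+\varphi)|-C\beta_i)_+]$, so $\overline{|d_i|}\le C\beta_i/R$. Hence
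\[
G_{ij}=R\,\Big[\,\overline{\phi(x_i)\phi(x_j)}-\Lambda\big(\theta_i-\theta_j+(\zeta_i-\zeta_j)/R\big)\Big]
\]
satisfies $|G_{ij}|\le C(\beta_i+\beta_j)$. Call a pair good if $\beta_i,\beta_j\le\beta$, and if the zeros of $\sin(\theta_i+\varphi)$, the zeros of $\sin(\theta_j+\varphi)$ and the ends of the period are at mutual distance at least $1/\beta$. The other pairs form a fraction at most $C/\beta+o(1)$. By Eq.~\eqref{ui}, their contribution to $N^{-2}\sum G_{ij}^2$ is as small as we wish for large fixed $\beta$.

For good pairs we use $\int[\phi(\pm u+v)-\operatorname{sign}(\pm u)]\,du=2v$. As $R\to\infty$, uniformly over such pairs, $Rd_i$ concentrates at $\varphi=-\theta_i$ and $\varphi=\pi-\theta_i$, with mass $2w_i$ at each point. Also $R\,\overline{d_id_j}\to0$. Since $\Lambda'=-2\sigma/\pi$, we obtain
\[
R\,\big[\,\overline{\phi(x_i)\phi(x_j)}-\Lambda(\theta_i-\theta_j)\big]=\Lambda'(\theta_i-\theta_j)(\hat\zeta_i-\hat\zeta_j)+o(1),\qquad\hat\zeta_i=\tfrac12\big[w_i(-\theta_i)-w_i(\pi-\theta_i)\big].
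\]
By Eq.~\eqref{w}, $\hat\zeta_i=\zeta_i+\kappa(t_1)(\Lambda*\sigma_\omega)(0)+O(\sup|\mathcal E_i|)$. The middle term is the same for all neurons and cancels. Thus $N^{-2}\sum G_{ij}^2=o(1)$, and this sum bounds the squared operator norm of $G/N$.

Finally we average over periods. The initial interval, the last incomplete period and the variation of the density of $\nu$ within periods cost $O(t_0/\tau_0)=o(1/I)$.
\end{proof}

\section{Robustness of the limit cycles at finite size}

We now prove Theorem~\ref{main}. Fix $a$ with $t_a\le(\ell_*-\eps)p$, that is, $\lambda=\lambda_a\ge4\pi^{-2}e^\eps\kappa$. Write $W=gJ+A=gJ+\lambda Q_a+B$, so that $\|W\|\le K$. Apply Lemma~\ref{transfer} with $(\theta^a,\chi^a)$ and a compact set containing the mean field objects needed below, for all $\psi,\lambda,\omega$. Define
\[
X(\psi)=\iota(z_\psi+y_\psi/R),\qquad D_\psi=\operatorname{diag}\phi'(X(\psi)).
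\]
Lemma~\ref{cross}(ii), applied to the vectors $\mathsf e_j^N$, gives $\|B\iota\|=o(1/I)$. Combine this with Lemmas~\ref{transfer}, \ref{rot} and~\ref{trial}, and with $\partial_\psi z_\psi=W_0\phi'(z_\psi)\partial_\psi z_\psi$. Uniformly in $\psi$,
\begin{equation}\label{approx}
\|-X+W\phi(X)-\Omega X'\|\le r=o(1/I),\qquad\|WD_\psi X'-X'\|=o(1),\qquad1\le\|X'\|\le C,\qquad\|X''\|\le C.
\end{equation}
Since $\partial_\psi z_\psi$ is a bounded variable plus a Gaussian, we also have, for fixed $\beta$,
\begin{equation}\label{tail}
\|(|X'|-\beta)_+\|\le C/\beta+o(1).
\end{equation}
So $X$ is an approximate periodic orbit. To find an exact one, we show that the flow contracts areas near it.

\begin{lemma}\label{area}
There are $\delta_1,T>0$, depending only on $g,\eps,\kappa$, for which the following holds w.o.p. Let $0\le\tilde D(t)\le1$ be any continuous family of diagonal matrices with $\<\max_{t\le T}|\tilde D(t)-D_\psi|\>\le\delta_1$ for some $\psi$. Then the propagator $\mathsf U$ of $\dot u=-u+W\tilde D(t)u$ over $[0,T]$ satisfies $\|\mathsf Uu\wedge\mathsf Uv\|\le\frac18\|u\wedge v\|$ for all $u,v$.
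\end{lemma}

\begin{proof}
Let $E=\delta_1+\max_t\tilde D(t)$. After moving $\psi$ to a fixed finite grid, $D=D_\psi$ is one of finitely many known matrices and $\<|E-D|\>\le3\delta_1$. We bound the sum of the two largest singular values of $E^{1/2}WE^{1/2}$, taking $\kappa$ large and then $\delta_1$ small.

By Eq.~\eqref{gain}, $\lambda\<D\>$ and $\lambda\<E\>$ are at most $1+\eps/20$. Lemma~\ref{cross}(iv) then gives $g\|E^{1/2}JE^{1/2}\|\le\eps/20$. The positive semidefinite matrix $M_1=\lambda E^{1/2}Q_aE^{1/2}$ has trace at most $\lambda\<E\>\le1+\eps/20$. For $M_2=E^{1/2}BE^{1/2}$, parts (iii) and (iv) of Lemma~\ref{cross} give
\[
\|M_2\|\le\|B^{1/2}DB^{1/2}\|+\|B^{1/2}|E-D|B^{1/2}\|\le e^{-\eps}+\eps/10 .
\]
By Lemma~\ref{trial}, and Lemma~\ref{cross}(ii) applied to $D\sigma(\theta^a+\varphi)$ on a grid of $\varphi$,
\[
\|M_2^{1/2}M_1^{1/2}\|^2=\lambda\|B^{1/2}EQ_aEB^{1/2}\|\le\lambda\sup_\varphi\|B^{1/2}E\sigma(\theta^a+\varphi)\|^2+o(1)\le C\delta_1+o(1)\le(\eps/20)^2 .
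\]
The nonzero eigenvalues of $M_1+M_2$ are those of the symmetric block matrix with diagonal blocks $M_1,M_2$ and off-diagonal block $M_1^{1/2}M_2^{1/2}$. They are therefore within $\eps/20$ of those of $M_1\oplus M_2$. The required sum is thus at most
\[
\max\big(\operatorname{tr}M_1+\|M_2\|,\,2\|M_2\|\big)+\eps/5\le1+e^{-\eps}+0.35\,\eps\le2-\eps/2 .
\]
The vector $E^{1/2}u$ evolves with the generator $-1+(E^{1/2}WE^{1/2})\tilde DE^{-1}$, and $\|\tilde DE^{-1}\|\le1$. The trace of this generator on any two-dimensional subspace is at most $-\eps/2$. Since $\delta_1\le E\le2$, the map $\mathsf U$ multiplies areas by at most $(2/\delta_1)e^{-\eps T/2}$. Choose $T$ large.
\end{proof}

\paragraph*{A trapping tube --}
Let $\mathcal T$ be the set of points at distance less than $\delta_2$ from the curve $X$. The small constant $\delta_2$ is chosen after $T$ and before $I$. Let $x(0)=X(\psi)+u_0$ with $d=\|u_0\|<\delta_2$, and put $u(t)=x(t)-X(\psi+\Omega t)$. Then
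\[
\dot u=-u+W\tilde D(t)u+O(r),
\]
where $\tilde D(t)$ holds the secant slopes of $\phi$ between the two vectors. On $[0,T]$ we have $\|u\|+\|\dot u\|\le C(d+r)$. Moreover $\max_t|u_i|\le|u_i(0)|+\int_0^T|\dot u_i|$ and $\Omega T=o(1)$. So Lemma~\ref{area} applies to $\tilde D(t)$, and also to $\operatorname{diag}\phi'(x(t))$.

Let $v=X'(\psi)$. Equation~\eqref{tail} with $\beta=\delta_2^{-1/2}$ gives $\|(\tilde D-D_\psi)v\|\le C\sqrt{\delta_2}+o(1)$. By Eq.~\eqref{approx}, $\|\mathsf Uv-v\|\le C\sqrt{\delta_2}+o(1)$. Lemma~\ref{area} then yields $\|\mathsf Uu_0\wedge v\|\le\frac14d\|v\|$. So $\mathsf Uu_0$ is within $d/4$ of $sv$ for some $|s|\le Cd$. We have $u(T)=\mathsf Uu_0+O(r)$, and absorbing $sv$ into the phase costs $C|s|(|s|+\Omega T)\le d/4$. Therefore
\begin{equation}\label{step}
\|x(T)-X(\psi+\Omega T+s)\|\le d/2+Cr,\qquad|s|\le Cd .
\end{equation}
By iteration, a trajectory starting in $\mathcal T$ stays within $C\delta_2$ of $X$, and eventually within $Cr$. Its phase eventually advances by $\Omega T+O(r)$ in each step.

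By Lemma~\ref{transfer}, $\<X,\sin\theta^a\>+i\<X,\cos\theta^a\>=e^{i\psi}\,\overline{f\sin}+o(1)$, and $\overline{f\sin}\ge\lambda/8$. So $\Psi_a$ is defined along these trajectories and stays close to their phase $\psi$. Since $\Omega\ge1/(CI)$, a continuous lift of $\Psi_a$ satisfies
\begin{equation}\label{speed}
\limsup_{t\to\infty}\big|\Psi_a(x(t))/t-\Omega\big|\le Cr\le\eps\Omega .
\end{equation}
In particular, $\mathcal T$ contains no fixed point.

\paragraph*{Proof of (a) and (b) --}
The next argument is of the type introduced in~\cite{HO}; its constants may depend on $N$. Let $\mathcal L$ be the limit set of a trajectory starting in $\mathcal T$. It is compact, invariant, contained in $\mathcal T$, and free of fixed points. The linearized flow transports the velocity, whose norm is bounded above and below on $\mathcal L$. It also contracts areas, by Lemma~\ref{area}. Hence over some time $jT$ it multiplies the component normal to the velocity by at most $\frac14$, everywhere on $\mathcal L$.

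By compactness there is a radius for which the flow maps the normal disc at each point of $\mathcal L$ into the normal disc at its image, with Lipschitz constant $\frac12$. Take a point of $\mathcal L$ that is recurrent for the time-$jT$ map. Compose the disc maps until a close return, and slide along the flow to the first disc. The result is a contraction of that disc into itself. Its fixed point lies on an exponentially stable periodic orbit. The basin of this orbit is open and contains the recurrent point, so it captures the original trajectory.

The connected set $\mathcal T$ is thus covered by disjoint open basins, so there is only one of them. Call its cycle $\Gamma_a$. The flow carries the loop $X$ into a thin tubular neighbourhood of $\Gamma_a$, without leaving the domain of $\Psi_a$. Hence the winding number of $\Psi_a$ on $X$, which is one, is an integer multiple of its winding number on $\Gamma_a$. The latter is then $\pm1$, and Eq.~\eqref{speed} gives both its sign and the period. This proves (b).

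The overlap bound in (a) follows from Eq.~\eqref{gain} and Lemma~\ref{transfer}. If two cycles coincided, we would have $\<\sigma(\theta^a+\psi),\sigma(\theta^b+\psi')\>\ge1-2\eps$ for some angles. But these products are uniformly $o(1)$, by Hoeffding's inequality on a grid of angles. This proves (a).

\paragraph*{Proof of (c) --}
If $x_t$ solves $\dot x=-x+W_0\phi(x)$ on a fixed time interval, then $\iota x_t$ solves the frozen network equation up to $o(1)$. By Gronwall's inequality, it is within $o(1)$ of the true trajectory with the corresponding initial condition. Lemma~\ref{cues}(i) therefore brings a partial cue within $\delta_2$ of $X(\psi)$ at a fixed time $T_1$. This proves the claims about partial cues. In the same way, Lemma~\ref{ring} brings into $\mathcal T$ all full cues with $\kappa\le\rho\le\rho_1$, for any fixed $\rho_1$, once $\delta$ is small.

It remains to treat large amplitudes. By Lemma~\ref{cross}(iv), there is $s$ such that $\<E\>\le s$ implies $\|E^{1/2}WE^{1/2}\|\le\frac12$. Choose $\rho_0\ge\kappa$ so that the secant slopes between any two vectors within $2K$ of $\rho\sin(\theta^a+\psi)$, $\rho\ge\rho_0$, have mean at most $s/2$. Let $\rho_1>\rho_0$ and $\delta\le K/\rho_1$.

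After time $\ln(\rho/\rho_1)$, a full cue with $\rho>\rho_1$ is within $2K$ of $\rho_1\sin(\theta^a+\psi)$. Restart the clock, and let $u(t)$ be its difference from the trajectory started exactly at that point. Both trajectories stay within $2K$ of $\rho_1e^{-t}\sin(\theta^a+\psi)$. Up to time $t_*=\ln(\rho_1/\rho_0)$, their secant matrices therefore satisfy $\|\tilde D(t)^{1/2}W\tilde D(t')^{1/2}\|\le\frac12$, as one sees by taking $E=\max(\tilde D(t),\tilde D(t'))$. Duhamel's formula gives $\|\tilde D^{1/2}u\|\le2Ke^{-t/2}$, and then
\[
\|u(t_*)\|\le6K^2\sqrt{\rho_0/\rho_1}.
\]
At time $t_*$, the mean field trajectory from $\rho_1\sin(\theta+\psi)$ lies in $\cK$ with $|x|_*\le\rho_0/\lambda+1+g$. It comes within $\delta_2/4$ of $z_\psi$ after a further time $T_2$ that does not depend on $\rho_1$. Choose $\rho_1$ so that $6K^2e^{KT_2}\sqrt{\rho_0/\rho_1}\le\delta_2/4$. Then the cue enters $\mathcal T$.

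Finally, by Eq.~\eqref{entrain}, the state left by the last trial is a full cue for $a=P$ once $R\ge\max(\kappa,K/\delta)$.

\paragraph*{Proof of (d) --}
Let $t_a\ge(\ell_*+\eps)p$, that is, $\lambda_a\le4\pi^{-2}e^{-\eps}\kappa$. Use Lemma~\ref{transfer} with the phases $(\theta^a,\theta^P)$, and select both trials in Lemma~\ref{cross}(ii). By Lemma~\ref{trial}, on fixed time intervals the true trajectories from $\kappa(\sin\theta^a+\delta\sin\theta^P)$ and from $\kappa\sin\theta^P$ follow those of Lemma~\ref{cues}(ii) up to $o(1)$. At a large fixed time, chosen after $\delta$ and before $I$, they are within $\delta_2/4$ of each other. By the proof of (c), the second is then within $\delta_2/2$ of the curve $X$ of rhythm $P$. So the first lies in the tube of rhythm $P$ and converges to $\Gamma_P$. A union bound over $a$ completes the proof of Theorem~\ref{main}. \qed

\section{Upper bound on the capacity}

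We prove Proposition~\ref{upper}. By Gronwall's inequality, $x(T_1)$ is a Lipschitz function of $W$ on the ball $\|W\|\le K$, uniformly in $N$ and in the cue. This ball lies in a normed space of dimension $N^2$. It therefore has a net of at most $e^{C'N^2}$ points such that passing to the nearest point changes every overlap by at most $1/4$.

Fix $W$ in the net. The state $x(T_1)$ does not depend on the phases of the neurons with $\chi_i^a=0$. By Hoeffding's inequality, those neurons contribute $1/4$ or more to $q_a$ with probability at most $e^{-N/32}$. The other neurons form a fraction $1/4$ or more with probability at most $e^{-N/32}$. The events $q_a\ge1/2$ are independent for different $a$. So the probability that a suitable matrix exists is at most $e^{C'N^2}(2e^{-N/32})^n$, which tends to zero for $n\ge64C'N$. \qed

\end{document}
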